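# Certifying Tiered Benefit: A Tight Quadratic Law for Learned One-Step Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust inference for the probability of tiered benefit usually learns an individualized rule and then applies one-step corrections to its value. We determine how much this strategy can lose against other valid methods. Assume conditional ignorability and strict positivity, and let $\rho$ bound the Kullback–Leibler (KL) error of an initial outcome model. Take any uncertainty region based on $n$ independent units whose finite-sample coverage holds for all outcome laws in a KL neighborhood of the truth, with radius of order $\rho$. We give an online targeting algorithm that uses this region as a black box and learns threshold rules from $O(n^2\rho)$ units. Their bounds are as tight as the region, up to $O(n^{-1/2})$ and the doubly-robust product of nuisance errors. No margin condition is needed, so exceptional laws are covered. With $K$ tiers, we prove that the order $n^2\rho$ cannot be improved anywhere in the range $1/n\lesssim\rho\le\log K$, even in randomized experiments. For an experiment with a categorical outcome and no outcome model, the worst-case price is therefore $\Theta(n^2\log K)$. For a continuous outcome with no bound on $\rho$, no finite price exists, even with two tiers.

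## 1. Introduction

The probability of tiered benefit is the chance that a unit reaches a higher outcome tier with treatment than without it (de Aguas et al., 2025). Data determine it only up to an interval. Covariates can shorten this interval considerably, because its endpoints are averages of optimization problems solved separately at each covariate value.

These optimization problems make inference difficult. Their solutions must be learned, and ties between solutions produce *exceptional laws*, at which regular estimators do not exist (Hirano and Porter, 2012). A common remedy is to learn a rule from some units and to correct the estimate of its value with other units. The stabilized one-step correction (S1S) of Luedtke and van der Laan (2016) and de Aguas et al. (2025) works this way, as do the dual bounds of Ji et al. (2023). We call this strategy *learn-and-correct*.

A poorly learned rule gives a valid but wide interval. Coverage, however, does not require a method to exhibit a rule. A method might establish that many units benefit without being able to say which. This paper asks how large that advantage can be.

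**Settings:** We work within one stratum of the population, with pre-exposure covariates $W$, a binary exposure $A$, and an outcome $Y$. The outcome is categorical with $K$ ordered levels, or continuous and cut into $K$ tiers. The competitor is an arbitrary, possibly randomized, map from $n$ independent units to an interval. Its coverage must survive perturbations of the outcome law of the same order as the error of the outcome model.

**Applied motivation:** In their study of ADHD medication and school test results, de Aguas et al. (2025) obtained regions too wide to support a clear recommendation in any stratum. An analyst in this position wants to know whether a different kind of method could have said more. The question also bears on the contrast between counterfactual and experimental evidence. The value of a lower threshold rule is an ordinary average treatment effect. Our results say how much data is needed to turn valid evidence of individual benefit into an explicit average effect of the same size.

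**Main contribution:** Let $\rho$ bound the KL error of an initial outcome model. We show that the worst-case price of learn-and-correct is of order $n^2\rho$ units.

1. Under ignorability and strict positivity, $O(n^2\rho)$ units suffice to match any competitor that is valid in the above sense (Theorem 1). The comparison holds at each law separately, with a loss of order $n^{-1/2}$ plus the doubly-robust remainder.
2. With $O(n\log(Jn))$ further units, one valid region matches every valid member of a list of $J$ competitors. It need not know which members are valid (Corollary 1).
3. For all $1/n\lesssim\rho\le\log K$, there are randomized experiments in which $n$ units certify almost the whole sharp lower bound, while rules learned from $cn^2\rho$ units certify almost none of it (Theorem 2). For unrestricted continuous outcomes the gap is unbounded (Corollary 2).

**Related literature:** Lu et al. (2018) derived the sharp bounds for ordinal outcomes. Kallus (2022), Ji et al. (2023) and Fava (2024) give covariate-assisted bounds that remain conservative under a poor outcome model and become sharp under a good one. Whitehouse et al. (2025) handle ties by smoothing, and Ge and Díaz (2026) estimate bounds on the conditional probability of benefit. These works analyze particular procedures. For smooth functionals, first-order corrections are minimax optimal when only nuisance error rates are known (Balakrishnan et al., 2023), yet can be asymptotically inadmissible (Liu et al., 2026). To our knowledge, the largest advantage that a valid region for these nonsmooth bounds can have at an individual law has not been determined.

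Our upper bound borrows from computational learning theory. Vadhan (2017) and Kothari and Livni (2018) turn tests against pure noise into learners through a hybrid argument and boosting. The latter reduction has cubic sample cost. Updating a model until a given test cannot tell it from the truth goes back to Trevisan et al. (2009), and Dwork and Tankala (2025) apply this to multi-sample testers. Making a model accurate for its own optimal decisions is the decision indistinguishability of Gopalan et al. (2023). Our updates are exponential fluctuations, as in targeted learning (van der Laan and Rubin, 2006). The additional ingredient is an update direction with variance $O(1/n)$ that costs only $O(n)$ units. It is what yields the optimal order.

Kong et al. (2020) showed that an optimal value can be easier to estimate than an optimal rule, in linear models with Gaussian covariates. The regions in our lower bounds are valid without any model for the covariates or outcomes. We build them from almost Euclidean sections of $\ell_1$ (Figiel et al., 1977) and from the parity constraint behind the CHSH inequality (Clauser et al., 1969; Popescu and Rohrlich, 1994).

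## 2. The probability of tiered benefit and its certificates

All quantities are conditional on the chosen stratum. Let $O=(W,A,Y)$ have law $P$, and let $\tilde y\in[K]$ denote the tier of an outcome value $y$. The potential outcomes satisfy $Y=Y^A$, and the target is $\mathrm{PB}:=\mathbb P(\tilde Y^1>\tilde Y^0)$.

**Assumption 1 (Conditional ignorability).** $Y^a$ is independent of $A$ given $W$, for $a\in\{0,1\}$.

**Assumption 2 (Strict positivity).** $\pi_a(w):=\mathbb P(A=a\mid W=w)\ge\kappa>0$ for both $a$ and all $w$.

Write $P=\nu\otimes p$, where $\nu$ is the law of $(W,A)$ and $p(\cdot\mid w,a)$ is the outcome law. For another outcome model $q$, write $Q=\nu\otimes q$ and $S^q_k(w,a):=q(\tilde Y>k\mid w,a)$. Define

$$
\Lambda[Q]:=\mathbb E_W\max_{k\in[K]}\{S^q_k(W,1)-S^q_k(W,0)\},\qquad
\Upsilon[Q]:=\mathbb E_W\min_{k\in[K]}\{1+S^q_k(W,1)-S^q_{k-1}(W,0)\}. \tag{1}
$$

Lu et al. (2018) prove that the two integrands are the least and greatest probabilities of benefit over all couplings of the two tier distributions. The values of $\mathrm{PB}$ compatible with $Q$ thus form the interval $[\Lambda[Q],\Upsilon[Q]]$.

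For $K\ge3$ this interval can be shorter than the one that de Aguas et al. (2025) obtain by summing Fréchet bounds. With tier probabilities $(\frac12,\frac12,0)$ under control and $(\frac12,0,\frac12)$ under treatment, their lower bound is $0$ and $\Lambda=\frac12$. We therefore use (1).

**Definition 1.** A *lower certificate* is a pair $s=(s_0,s_1)$ of bounded measurable functions with

$$s_0(w,y^0)+s_1(w,y^1)\le\mathbb I[\tilde y^1>\tilde y^0]\quad\text{for all }w,y^0,y^1.$$

An *upper certificate* satisfies the reverse inequality. The *value* of $s$ at $Q$ is

$$V_Q(s):=\mathbb E_W\sum_a\int s_a(W,y)\,q(dy\mid W,a).$$

Lower certificates have value at most $\Lambda[Q]$, and upper certificates have value at least $\Upsilon[Q]$. Each class is convex. The individualized rules of de Aguas et al. (2025) and the dual variables of Ji et al. (2023) define certificates.

Two rules $d^-,d^+:\mathcal W\to[K]$ define the lower and upper *threshold certificates*

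$$
s^-=\big(-\mathbb I[\tilde y>d^-(w)],\ \mathbb I[\tilde y>d^-(w)]\big),\qquad
s^+=\big(\mathbb I[\tilde y<d^+(w)],\ \mathbb I[\tilde y>d^+(w)]\big).
$$

Let $s^\pm[q]$ use the smallest optimal indices in (1). Then $V_Q(s^-[q])=\Lambda[Q]$ and $V_Q(s^+[q])=\Upsilon[Q]$.

## 3. Uncertainty regions from one-step corrections

**Definition 2.** A *region on $n$ units* is a measurable function $[L,U]\subseteq[0,1]$ of $n$ observations and an independent random seed. It is *valid at $Q$* at level $\alpha$ if, under independent sampling from $Q$, it contains each fixed $\theta\in[\Lambda[Q],\Upsilon[Q]]$ with probability at least $1-\alpha$.

We measure the error of an outcome model by

$$D(q):=\mathrm{KL}(P\,\|\,\nu\otimes q)=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid W,A)\,\|\,q(\cdot\mid W,A)\big).$$

**Assumption 3 (Initial estimates).** Estimates $\hat p$ and $\hat\pi$ are given, with $\hat\pi_a\ge\kappa$, $D(\hat p)\le\rho$ and $\|\hat\pi_1-\pi_1\|_{L^2(P)}\le\omega$. The numbers $\kappa$, $\rho>0$ and $\omega\ge0$ are known.

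The estimates are treated as fixed, for example because they were fitted on separate data. In a randomized experiment, $\omega=0$. For a categorical outcome, the uniform model always gives $\rho=\log K$.

The one-step correction of a certificate $s$ at a model $q$ is

$$
\varphi[s,q](w,a,y):=\frac{1}{\hat\pi_a(w)}\Big\{s_a(w,y)-\int s_a(w,y')\,q(dy'\mid w,a)\Big\}.
$$

Consider $n'$ evaluation units. Let $s_j^\pm$ be threshold certificates chosen before unit $j$ is seen, with averages $\bar s^\pm$. Put

$$
\widehat\Lambda:=\frac1{n'}\sum_{j=1}^{n'}\Big\{\sum_a\int s^-_{j,a}(W_j,y)\,\hat p(dy\mid W_j,a)+\varphi[s_j^-,\hat p](O_j)\Big\},
$$

and define $\widehat\Upsilon$ in the same way from $s_j^+$. This is S1S with equal weights. The following guarantee is standard.

**Proposition 1.** Under Assumptions 1–3, with probability at least $1-\delta$, both $|\widehat\Lambda-V_P(\bar s^-)|$ and $|\widehat\Upsilon-V_P(\bar s^+)|$ are at most

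$$r':=\frac3\kappa\sqrt{\frac{\log(4/\delta)}{2n'}}+\frac{\omega\sqrt\rho}{\kappa^{3/2}}.$$

On this event, $[\widehat\Lambda-r',\widehat\Upsilon+r']$ contains $[\Lambda[P],\Upsilon[P]]$.

The proof is in Appendix A.1. The quality of a learn-and-correct region is thus governed by the values of its learned certificates. We study these values next.

## 4. Matching an arbitrary valid region

Fix a competing region $[L,U]$ on $n$ units and a target interval $[\ell,u]$. Let $T$ be the indicator that $[L,U]\subseteq[\ell,u]$ when the region is computed from its $n$ inputs in a uniformly random order.

Suppose that $T=1$ occurs often on real data. If it is rare on data simulated from the current model, then $T$ detects an error in that model, and we can use it to improve the model. If it also occurs often on simulated data, then validity forces the model's own sharp bounds into $[\ell,u]$. In that case it remains to make the model's one-step corrections small. The algorithm pursues both goals together.

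**Algorithm 1 (Online targeting against a black-box region).** The inputs are $T,\hat p,\hat\pi,\kappa,\rho$ and $\gamma,\delta\in(0,1)$. Set

$$\eta=\delta\gamma^2/16,\qquad R=\lceil n\rho/\eta^2\rceil,\qquad q_0=\hat p.$$

Draw $t^*$ uniformly from $\{0,\dots,R-1\}$. For $t=0,\dots,t^*-1$, do the following.

(i) Form the scaled corrections $\phi_t^\pm:=\kappa\,\varphi[s^\pm[q_t],q_t]$.

(ii) Take $n$ new units. Let $\widehat\Delta_t^\pm$ be the sample means of $\phi_t^\pm$. Make a copy of the batch with every outcome redrawn from $q_t$. Let $\widehat\gamma_t$ be $T$ on the batch minus $T$ on the copy.

(iii) Take $2n$ further units and draw $\xi\sim\mathrm{Unif}(0,1)$. Independently for each unit, redraw its outcome from $q_t$ with probability $\xi^2$.

(iv) Draw $n$ independent *contexts*. Each consists of a uniformly chosen set of $n-1$ of these $2n$ units, together with an ordering and a seed for $T$. Let $g_t(o)$ be the average of $T$ over the contexts when $o$ is supplied as the remaining unit.

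(v) Set $q_{t+1}(dy\mid w,a)\propto e^{\eta G_t(w,a,y)}\,q_t(dy\mid w,a)$, where

$$G_t:=\widehat\gamma_t\,\xi\,g_t+\widehat\Delta_t^-\phi_t^-+\widehat\Delta_t^+\phi_t^+.$$

Return $\hat q=q_{t^*}$ and $\hat s^\pm=s^\pm[\hat q]$.

**Theorem 1.** Let Assumptions 1–3 hold. Suppose that

- (a) $[L,U]$ is valid at level $\alpha$ at every $\nu\otimes q$ with $D(q)\le8\rho/\delta$;
- (b) under $P$, the event $[L,U]\subseteq[\ell,u]$ has probability at least $\alpha+\gamma$.

Algorithm 1 uses at most $768\,n^2\rho/(\delta^2\gamma^4)$ units. With probability at least $1-\delta$, the law $\widehat Q=\nu\otimes\hat q$ satisfies

$$
[\Lambda[\widehat Q],\Upsilon[\widehat Q]]\subseteq[\ell,u],\qquad
|V_P(\hat s^-)-\Lambda[\widehat Q]|\le r_n,\qquad
|V_P(\hat s^+)-\Upsilon[\widehat Q]|\le r_n,
$$

where

$$r_n:=\frac1{\kappa\sqrt n}+\frac{\omega\sqrt{8\rho/\delta}}{\kappa^{3/2}}.$$

In particular, $V_P(\hat s^-)\ge\ell-r_n$ and $V_P(\hat s^+)\le u+r_n$.

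The proof is in Appendix A.2.

Condition (a) holds for every distribution-free region in a randomized experiment. It also admits methods that rely only on nuisance error rates, given enough slack in their constants, because each such $q$ is within mean squared Hellinger distance $O(\rho/\delta)$ of $\hat p$.

The algorithm returns an outcome model, so its plug-in bounds lie in $[0,1]$. By the theorem, they are conservative up to $r_n$ without further correction. For a categorical outcome, evaluating $q_t$ at one covariate value takes $O(Knt)$ calls to the competitor. A full run takes $O(Kn^2R^2)$ calls, so a polynomial-time competitor gives a polynomial-time learner.

Neither the target interval nor the validity of the competitor has to be known.

**Corollary 1.** Fix $\alpha,\gamma,\delta$ and any $J$ regions on $n\ge2$ units. There is a single learn-and-correct region $\mathcal C$, using $O_{\gamma,\delta}(n^2\rho+n\log(Jn))$ units, with the following properties at every law satisfying Assumptions 1–3.

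1. $\mathcal C$ contains $[\Lambda[P],\Upsilon[P]]$ with probability at least $1-\delta$.
2. If one of the $J$ regions satisfies (a) and (b) for an interval $[\ell,u]\subseteq[0,1]$, then $\mathcal C\subseteq[\ell-8r_n,u+8r_n]$ with probability at least $1-2\delta$.

The proof is in Appendix A.3.

If the initial model is itself fitted on $M$ units, one can balance $M$ against $n^2\rho$. Table 1 shows the result.

*Table 1: Order of the number of units that suffice to fit $\hat p$ and run Algorithm 1.*

| Outcome model | KL error after $M$ units | Units |
|---|---|---|
| None, $K$ categories | $\log K$ | $n^2\log K$ |
| Rate $M^{-\beta}$, $0<\beta\le1/2$ | $M^{-2\beta}$ | $n^{2/(1+2\beta)}$ |
| Rate $M^{-1/4}$ | $M^{-1/2}$ | $n^{4/3}$ |
| Parametric rate, dimension $d$ | $d/M$ | $n\sqrt d$ |

## 5. Optimality of the quadratic law

Two mechanisms let a region certify benefit long before a useful rule can be learned.

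**Example 1:** Consider weak effects of size $\sigma$ over $m$ covariate cells, close to the exceptional law with no effect. The lower bound is essentially an $\ell_1$ norm of the effect vector. On suitable subspaces of dimension proportional to $m$, this norm is almost a multiple of the $\ell_2$ norm. About $\sqrt m/\sigma^2$ units suffice to estimate the $\ell_2$ norm and to verify that the effect vector is near the subspace. Learning its direction takes about $m/\sigma^2$ units. This is $n^2\rho$ with $\rho=\sigma^2$.

**Example 2:** Divide the covariate values into $m$ blocks of $h$ sites, and let the outcome have $h$ binary digits. The lower digits of two units in one block can satisfy a parity constraint that fails with probability at least $1/4$ if treatment changes neither unit's leading digit. About $\sqrt m$ units supply enough pairs to verify that almost everyone responds. The lower digits reveal nothing about the direction of response at an unobserved site, so learning takes about $mh$ units. This is $n^2\rho$ with $\rho=h\log2$.

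A *learner* is any measurable, possibly randomized, map from $N$ independent units to a lower certificate. It may know the family of laws and use unlimited computation. Convex combinations of sequentially learned or cross-fitted certificates are included.

**Theorem 2.** Fix $\alpha,\epsilon\in(0,1/4)$. There are $c,C>0$, depending only on $\alpha$ and $\epsilon$, such that the following holds whenever $K\ge2$, $n\ge C$ and $C/n\le\rho\le\log K$.

For an outcome in $[K]$, there exist a finite covariate space, a model $\hat p$, a family $\mathfrak F$ of laws with $\pi_1\equiv1/2$ and $D(\hat p)\le\rho$, and a region $[L,U]$ on $n$ units, with these properties.

1. The region is valid at level $\alpha$ at every law with $\pi_1\equiv1/2$.
2. At every $P\in\mathfrak F$, we have $\Lambda[P]\ge c\min\{\sqrt\rho,1\}$, and $L\ge(1-\epsilon)\Lambda[P]$ with probability at least $1-\alpha$.
3. For every learner $\hat s$ using $N\le cn^2\rho$ units, there is $P\in\mathfrak F$ at which $V_P(\hat s)\le\epsilon\Lambda[P]$ with probability at least $1-\epsilon$.

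The proof is in Appendix A.4. When $n$ and $n\rho$ are large, the gap between parts 2 and 3 far exceeds $n^{-1/2}$. The sample size in Theorem 1 is therefore optimal in $n$ and $\rho$ jointly, up to constants.

Some bound on $\rho$ is also necessary.

**Corollary 2.** Fix $\alpha,\epsilon\in(0,1/4)$. Let $Y\in(0,1]$ be cut into two tiers at $1/2$, and let $\pi_1\equiv1/2$. There are a countable covariate space, an integer $n$, and one region on $n$ units that is valid at level $\alpha$ at every such law, with the following property. For every $N$ and every learner using $N$ units, there is a law with an absolutely continuous outcome at which

- $\Lambda[P]\ge1/3$;
- $L\ge(1-\epsilon)\Lambda[P]$ with probability at least $1-\alpha$;
- $V_P(\hat s)\le\epsilon\Lambda[P]$ with probability at least $1-\epsilon$.

The proof is in Appendix A.5.

## 6. Discussion

The cost of learn-and-correct depends on the quality of the outcome model. When $\rho$ is of order $1/n$, learning rules as good as any locally valid region costs only a constant factor in sample size. With a poorer model the factor is of order $n\rho$ in the worst case. A wide learn-and-correct region thus does not show that the data are uninformative. Conversely, suppose that no learner with $O(n^2\rho)$ units can come within $r_n$ of a given lower bound throughout a family of laws. Then no region satisfying condition (a) can reliably certify that bound throughout the family from $n$ units.

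The proof of Theorem 1 uses little about tiered benefit. It needs optimal certificates that can be computed from $q$ and that vary by at most one in $y$. Linear programming duality supplies them for the mean of any $[0,1]$-valued function of the two tiers, after each dual potential is replaced by its conjugate. The theorem therefore also covers tiered harm and rescaled utilities that weigh benefit against harm.

The results have limits. The constants are large, and we have not evaluated Algorithm 1 numerically. Competitors whose coverage depends on monotonicity, smoothness or a parametric model fall outside condition (a), as do those with only pointwise asymptotic guarantees. Theorem 2 uses constructed laws and does not say that the gap is large in a given study. It concerns lower certificates and their convex combinations, and makes no claim about matrix weights that mix the two bounds.

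## Appendix A. Proofs and derivations

We write $Qf$ for the integral of $f$ under $Q$.

### A.1 Proof of Proposition 1

Let $s$ be a threshold certificate, and abbreviate $p_a=p(\cdot\mid W,a)$ and $q_a=q(\cdot\mid W,a)$. Conditioning on $(W,A)$ gives

$$
V_Q(s)+P\varphi[s,q]-V_P(s)=\mathbb E_W\sum_a\frac{\pi_a-\hat\pi_a}{\hat\pi_a}\int s_a\,d(p_a-q_a).
$$

Each $s_a$ varies by at most one in $y$. By Pinsker's inequality,

$$\sum_a\Big|\int s_a\,d(p_a-q_a)\Big|\le\Big\{\sum_a\mathrm{KL}(p_a\|q_a)\Big\}^{1/2}.$$

Positivity gives $\mathbb E_W\sum_a\mathrm{KL}(p_a\|q_a)\le D(q)/\kappa$. By Cauchy–Schwarz,

$$
|V_Q(s)+P\varphi[s,q]-V_P(s)|\le\kappa^{-3/2}\,\omega\sqrt{D(q)}. \tag{2}
$$

Apply (2) with $q=\hat p$. Given the past, the $j$th summand of either estimator has mean within $\kappa^{-3/2}\omega\sqrt\rho$ of $V_P(s_j^\pm)$. It lies in an interval of length $2+2/\kappa\le3/\kappa$. The Azuma–Hoeffding inequality and a union bound over four tails give the two error bounds. Coverage follows from $V_P(\bar s^-)\le\Lambda[P]$ and $V_P(\bar s^+)\ge\Upsilon[P]$. ∎

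### A.2 Proof of Theorem 1

For the analysis, run all rounds $t=0,\dots,R-1$ and draw $t^*$ independently. Let $\bar T$ be the mean of $T$ over its ordering and seed. It is a symmetric function with values in $[0,1]$. Put

$$Q_t=\nu\otimes q_t,\qquad\gamma_t=P^n\bar T-Q_t^n\bar T,\qquad\Delta_t^\pm=P\phi_t^\pm,\qquad|\Delta_t|^2=(\Delta_t^-)^2+(\Delta_t^+)^2.$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. For a function $f$ of one observation, let $f^\circ=f-\int f\,dq_t$ be its centering at each $(w,a)$.

**Lemma 1.** The direction built in steps (iii) and (iv) satisfies

$$
\mathbb E_t[\xi\,(P-Q_t)g_t]=\frac{\gamma_t}{2n},\qquad
\mathbb E_t\big[\xi^2\,Q_t(g_t^\circ)^2\big]\le\frac1{2n}.
$$

*Proof.* Given $\xi$, the modified units $X_1,\dots,X_{2n}$ are independent with law $\mu_\xi=(1-\xi^2)P+\xi^2Q_t$. By symmetry of $\bar T$,

$$
\frac d{d\xi}\mu_\xi^n\bar T=-2n\xi\,\big((P-Q_t)\otimes\mu_\xi^{n-1}\big)\bar T=-2n\xi\,\mathbb E_t[(P-Q_t)g_t\mid\xi].
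$$

Integrating over $[0,1]$ proves the first claim.

For the second, fix $\xi$ and write $\mu=\mu_\xi$. Let $\bar g(o)$ be the average of $\bar T(o,X_I)$ over all $I\subset[2n]$ of size $n-1$. Take the orthogonal decomposition of Hoeffding (1948) under $\mu$,

$$\bar T(x_1,\dots,x_n)=\sum_{S\subseteq[n]}T_{|S|}(x_S).$$

For $k\ge1$, the kernel $T_k$ has mean zero in each argument, and $\sum_{k\ge1}\binom nk\|T_k\|^2=\operatorname{Var}\bar T\le1/4$. Subtracting $\mu\bar g$ removes exactly the terms that do not involve $o$. Hence

$$
\bar g(o)-\mu\bar g=\sum_{k=1}^n\frac{\binom{n-1}{k-1}}{\binom{2n}{k-1}}\sum_{S\subset[2n],\,|S|=k-1}T_k(o,X_S).
$$

These terms are orthogonal when $o\sim\mu$ is independent of the batch. The displayed ratio is at most $2^{1-k}$, and $\binom{n-1}{k-1}=\frac kn\binom nk$. Therefore

$$
\mathbb E_t\big[\mu(\bar g-\mu\bar g)^2\mid\xi\big]
=\sum_{k=1}^n\frac{\binom{n-1}{k-1}^2}{\binom{2n}{k-1}}\|T_k\|^2
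\le\frac1n\sum_{k=1}^nk2^{1-k}\binom nk\|T_k\|^2\le\frac1{4n}.
$$

Given the batch, $g_t(o)$ is an average of $n$ independent Bernoulli variables with mean $\bar g(o)$. This adds at most $1/(4n)$, so $\mathbb E_t[\mu(g_t-\mu\bar g)^2\mid\xi]\le1/(2n)$.

Finally, conditional centering minimizes mean square, and $\xi^2Q_t\le\mu$ as measures. Thus $\xi^2Q_t(g_t^\circ)^2\le\mu(g_t-\mu\bar g)^2$. ∎

**One round.** Each of the three terms of $G_t$ varies by at most one in $y$, so $|\eta G_t^\circ|\le1$. The laws $P$ and $Q_t$ share the marginal $\nu$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$
D(q_{t+1})-D(q_t)=-\eta PG_t^\circ+\mathbb E_\nu\log\int e^{\eta G_t^\circ}dq_t
\le-\eta(P-Q_t)G_t+\eta^2Q_t(G_t^\circ)^2. \tag{3}
$$

Given the past, $\widehat\gamma_t$ has mean $\gamma_t$ and is independent of $(\xi,g_t)$. Also $\mathbb E_t\widehat\Delta_t^\pm=\Delta_t^\pm$ and $Q_t\phi_t^\pm=0$. Lemma 1 gives

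$$\mathbb E_t(P-Q_t)G_t=\frac{\gamma_t^2}{2n}+|\Delta_t|^2.$$

We have $|\widehat\gamma_t|\le1$, $Q_t(\phi_t^\pm)^2\le1/4$ and $\mathbb E_t(\widehat\Delta_t^\pm)^2\le(\Delta_t^\pm)^2+1/n$. By Lemma 1 again,

$$\mathbb E_tQ_t(G_t^\circ)^2\le3\Big\{\frac1{2n}+\frac14\Big(|\Delta_t|^2+\frac2n\Big)\Big\}=\frac3n+\frac34|\Delta_t|^2.$$

Since $\eta\le1/16$, substitution in (3) yields

$$
\mathbb E_tD(q_{t+1})\le D(q_t)-\frac\eta{2n}\big(\gamma_t^2+n|\Delta_t|^2\big)+\frac{3\eta^2}n. \tag{4}
$$

**All rounds.** Sum (4), using $D\ge0$, $D(q_0)\le\rho$ and $R-1\le n\rho/\eta^2\le R$. This gives

$$
\mathbb E\big[\gamma_{t^*}^2+n|\Delta_{t^*}|^2\big]\le\frac{2n\rho}{\eta R}+6\eta\le8\eta=\frac{\delta\gamma^2}2,
\qquad
\mathbb ED(q_{t^*})\le\rho+\frac{3\eta^2(R-1)}n\le4\rho.
$$

By Markov's inequality, with probability at least $1-\delta$,

$$|\gamma_{t^*}|<\gamma,\qquad|\Delta_{t^*}|\le n^{-1/2},\qquad D(\hat q)\le8\rho/\delta.$$

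On this event, (a) shows that the region is valid at $\widehat Q$, and (b) gives $\widehat Q^n\bar T>\alpha$. If $\Lambda[\widehat Q]$ or $\Upsilon[\widehat Q]$ were outside $[\ell,u]$, the region would miss it with probability greater than $\alpha$. Both therefore lie in $[\ell,u]$.

On the same event, $|P\varphi[\hat s^\pm,\hat q]|\le1/(\kappa\sqrt n)$. Inequality (2) now gives the two bounds by $r_n$. The algorithm uses at most $3n(R-1)\le3n^2\rho/\eta^2$ units, which is the stated number. ∎

### A.3 Proof of Corollary 1

There are at most $9n$ intervals in $[0,1]$ whose endpoints are multiples of $1/\lceil\sqrt n\rceil$. Run Algorithm 1 for each such interval and each competitor, reusing the same training units.

Evaluate every output on one set of $n'=\lceil n\log(36Jn/\delta)\rceil$ new units. Use Proposition 1 with error probability $\delta/(9Jn)$, so that $r'\le3r_n$. Let $\mathcal C$ be the intersection of the resulting regions with $[0,1]$. By a union bound, the conclusions of Proposition 1 hold for all outputs with probability at least $1-\delta$. This proves part 1.

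For part 2, round $[\ell,u]$ outward to the grid. This preserves (b) and moves each endpoint by at most $n^{-1/2}\le r_n$. Apply Theorem 1 to that single run. The total loss at each endpoint is at most $r_n+r_n+2r'\le8r_n$. ∎

### A.4 Proof of Theorem 2

Throughout, $\zeta=\epsilon/27$. Constants depend only on $\alpha$ and $\epsilon$. We first reduce arbitrary certificates to monotone ones.

**Lemma 2.** Let the outcome set be finite. For every lower certificate $s$ there is $f:\mathcal W\times[K]\to[0,1]$, nondecreasing in the tier, such that

$$s_0(w,y^0)+s_1(w,y^1)\le f(w,\tilde y^1)-f(w,\tilde y^0).$$

*Proof.* Fix $w$. Put $F(k)=\max\{s_1(y):\tilde y\le k\}$ and $F^*(k)=\max\{F(k),F(K)-1\}$. Then $s_1(y)\le F^*(\tilde y)$. The certificate inequality gives $s_0(y)\le-F(\tilde y)$ and $s_0(y)\le1-F(K)$, so $s_0(y)\le-F^*(\tilde y)$. Take $f=F^*-F(K)+1$. ∎

#### Case 1: $\rho<\log2$

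Let $\|\cdot\|$ be the Euclidean norm. Let $b_0\approx0.399$ be the mean positive part of a standard Gaussian variable. We use Dvoretzky's theorem for $\ell_1$ (Figiel et al., 1977) in the following form. There is $c_1=c_1(\zeta)>0$ such that, for all large $m$, some subspace $H\subset\mathbb R^m$ of dimension $d\ge c_1m$ satisfies

$$(b_0-\zeta)\sqrt m\,\|v\|\le\tfrac12\|v\|_1\le(b_0+\zeta)\sqrt m\,\|v\|\qquad(v\in H).$$

By intersecting with a hyperplane and decreasing $c_1$, we may assume that vectors in $H$ sum to zero. Then $\psi(v):=\sum_w\max\{v_w,0\}$ equals $\frac12\|v\|_1$ on $H$. The function $\psi$ is $\sqrt m$-Lipschitz. With $\Pi$ the orthogonal projection onto $H$,

$$
\psi(\vartheta)\ge\sqrt m\,\big\{(b_0-\zeta)\|\Pi\vartheta\|-\|(I-\Pi)\vartheta\|\big\}\qquad(\vartheta\in\mathbb R^m). \tag{5}
$$

Set $\sigma=c_2\sqrt\rho$ and $m=\lfloor c_3n^2\sigma^4\rfloor$, with $c_2,c_3\in(0,1)$ chosen below. The condition $n\rho\ge C$ makes $m$ as large as required. Let $\mathcal W=[m]$.

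**The region.** Consider any law with $\pi_1\equiv1/2$, and let $\mu$ be its vector of covariate probabilities. Put

$$X=(2A-1)(2\,\mathbb I[Y>1]-1)\,e_W,\qquad\vartheta=\mathbb EX,$$

where $e_w$ is a coordinate vector. Then $\vartheta_w=\mu_w\{S_1(w,1)-S_1(w,0)\}$. Taking $k\in\{1,K\}$ in (1) shows that $\Lambda\ge\psi(\vartheta)$.

For an orthogonal projection $M$, estimate $x=\|M\vartheta\|$ by $\hat x=\sqrt{\max\{Z,0\}}$, where

$$Z=\frac1{n(n-1)}\sum_{i\ne j}X_i^\top MX_j.$$

Then $\mathbb EZ=x^2$. We also have

$$\mathbb E(X^\top M\vartheta)^2\le\|\mu\|x^2,\qquad
\mathbb E(X_1^\top MX_2)^2=\sum_{w,w'}\mu_w\mu_{w'}M_{ww'}^2\le\sum_w\mu_w^2\sum_{w'}M_{ww'}^2\le\|\mu\|^2.$$

With $b=\|\mu\|/n$, the variance formula for U-statistics gives $\operatorname{Var}Z\le4bx^2+4b^2$. If $x^2\ge b$, use $(\hat x-x)^2\le(Z-x^2)^2/x^2$. Otherwise use $(\hat x-x)^2\le|Z-x^2|$. In both cases,

$$\mathbb E(\hat x-x)^2\le8\|\mu\|/n.$$

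This yields estimators $\hat x_1,\hat x_2$ of $x_1=\|\Pi\vartheta\|$ and $x_2=\|(I-\Pi)\vartheta\|$. The same argument with $X=e_W$ and $M=I$ yields an estimator $\hat x_3$ of $x_3=\|\mu\|$.

Put $\lambda=24/(\alpha n)$. With probability at least $1-\alpha$, all three errors are at most $\sqrt{\lambda x_3}$. Call this event $E$. Since $\sqrt{\lambda x_3}\le(\lambda+x_3)/2$, on $E$ we have

$$x_3\le2\hat x_3+\lambda\le3x_3+2\lambda.$$

Define $\hat r=\sqrt{\lambda(2\hat x_3+\lambda)}$ and $U=1$. Let $L$ be

$$\sqrt m\,\{(b_0-\zeta)\hat x_1-\hat x_2-2\hat r\},$$

truncated to $[0,1]$. On $E$, inequality (5) gives

$$
\sqrt m\,\{(b_0-\zeta)x_1-x_2-4\hat r\}\le L\le\Lambda. \tag{6}
$$

This proves part 1.

**The family.** For $v\in H$ with $\|v\|=\sqrt m$, let $\tau_v$ be $\sigma v$ with each coordinate clipped to $[-1/2,1/2]$. Under $P_v$, let $W$ be uniform, let $Y\in\{1,2\}$, and set

$$P_v(Y=2\mid w,a)=\tfrac12\{1+(2a-1)\tau_v(w)\}.$$

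Let $\hat p$ be uniform on $\{1,2\}$. Bounding KL by the chi-squared divergence gives $D(\hat p)\le\|\tau_v\|^2/m\le\sigma^2\le\rho$.

Call $v$ *good* if $\|\tau_v-\sigma v\|\le\zeta\sigma\sqrt m$, and let $\mathfrak F$ consist of the laws $P_v$ with $v$ good. Clipping changes a number $z$ by at most $z^2$. For $v$ uniform on its sphere, $\mathbb Ev_w^4\le3m^2/d^2\le3/c_1^2$. Hence $v$ fails to be good with probability at most $3\sigma^2/(c_1\zeta)^2$. Choose $c_2$ so that this is at most $\epsilon/4$.

For good $v$ we have $\vartheta=\tau_v/m$ and $\Lambda=\psi(\vartheta)$. Thus $|\Lambda-b_0\sigma|\le2\zeta\sigma$, and in particular $\Lambda\ge\sigma/3$. Moreover,

$$\sqrt m\,x_1\ge(1-\zeta)\sigma,\qquad\sqrt m\,x_2\le\zeta\sigma,\qquad x_3=m^{-1/2}.$$

On $E$ we have $m\hat r^2\le3\lambda\sqrt m+2\lambda^2m$, where $\lambda\sqrt m\le24\sqrt{c_3}\,\sigma^2/\alpha$. Choose $c_3$ so that this implies $\sqrt m\,\hat r\le\zeta\sigma$. Then (6) gives

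$$L\ge(b_0-7\zeta)\sigma\ge\Lambda-9\zeta\sigma\ge(1-\epsilon)\Lambda.$$

This proves part 2.

**The learner.** Apply Lemma 2 to $\hat s$, and put $\hat g=f(\cdot,2)-f(\cdot,1)\in[0,1]^m$. For good $v$,

$$V_{P_v}(\hat s)\le\langle\hat g,\tau_v\rangle/m\le\sigma\langle\hat g,v\rangle/m+\zeta\sigma.$$

Outside the event $B=\{\langle\hat g,v\rangle>\zeta m\}$, this is at most $2\zeta\sigma\le\epsilon\Lambda$.

Draw $v$ uniformly. If the data came from $\nu\otimes\hat p$, then $\hat g$ would be independent of $v$. A spherical cap at height $\zeta$ on the unit sphere of $\mathbb R^d$ has measure at most $e^{-\zeta^2d/2}$ (Ball, 1997). Since $\|\hat g\|\le\sqrt m$, the event $B$ would have at most this probability.

The KL divergence of the actual joint law of $v$ and the data from that reference law is at most $N\sigma^2$. Data processing for the indicator of $B$ gives

$$\mathbb P(B)\le\frac{N\sigma^2+\log2}{\zeta^2d/2}.$$

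Since $d\ge c_1\lfloor c_3n^2\sigma^4\rfloor$, this is at most $\epsilon/4$ when $N\le cn^2\rho$, with $c$ small and $C$ large. Conditioning on $v$ being good leaves it below $\epsilon$. Some good $v$ therefore satisfies part 3.

#### Case 2: $\rho\ge\log2$

Set

$$h=\lfloor\rho/\log2\rfloor,\qquad k_0=\lceil8\log(2/\alpha)\rceil,\qquad k_1=\lfloor\zeta n/(2k_0)\rfloor,\qquad m=\binom{k_1}2.$$

Then $2^h\le K$, and $mh$ is at least a constant times $n^2\rho$. Let $\mathcal W=[m]\times[h]$. We call $w=(b,j)$ *site* $j$ of *block* $b$.

**The region.** Read an outcome $y$ as the $h$ binary digits of $\min\{y,2^h\}-1$. At site $j$, give the leading digit the label $j$. Label the remaining digits by the elements of $[h]\setminus\{j\}$ in increasing order.

For each unit, let $z$ be its leading digit plus $A$ modulo two. Let $r(j')$ be its digit labeled $j'$. Check every pair of units that share a block, with primes marking the second unit.

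- If they share a site, require $z=z'$.
- If their sites are $j\ne j'$, require $r(j')\oplus r'(j)=zz'$, where $\oplus$ is addition modulo two.

If a check fails, report $[0,1]$. Otherwise report $[\hat\theta-2\zeta,\hat\theta+2\zeta]\cap[0,1]$, where $\hat\theta$ is the fraction of units with $z=0$.

To prove validity, fix a law with $\pi_1\equiv1/2$ and a value $\theta\in[\Lambda,\Upsilon]$. Realize $\theta$ as $\mathrm{PB}$ in a model with $A$ independent of $(W,Y^0,Y^1)$. Call a unit *inert* if its two potential outcomes have the same leading digit. For any other unit, $z$ does not depend on $A$, and $z=0$ exactly when the unit benefits.

Suppose that inert units have probability at most $\zeta$. Then $|\mathbb E\hat\theta-\theta|\le\zeta$. By Hoeffding's inequality, the region misses $\theta$ with probability at most $2e^{-2n\zeta^2}\le\alpha$.

Suppose instead that their probability exceeds $\zeta$. We first show that two inert units in one block fail their check with probability at least $1/4$ over their treatments. Their bits $z,z'$ are independent and uniform, which settles the case of a shared site. At different sites, the two relevant digits are functions $F(z)$ and $F'(z')$. The four equations

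$$F(z)\oplus F'(z')=zz',\qquad z,z'\in\{0,1\},$$

sum to $0=1$ modulo two. At least one of them fails.

With probability at least $1-e^{-\zeta n/8}\ge1-\alpha/2$, there are at least $\zeta n/2$ inert units. Condition on their indices and form $k_0$ disjoint groups of $k_1$ inert units. The groups are independent. The chance that all blocks within a group differ is largest for the uniform distribution on $[m]$. It is therefore at most

$$\prod_{i<k_1}(1-i/m)\le e^{-1}.$$

So each group contains a failed check with probability at least $(1-e^{-1})/4\ge1/8$. All groups pass with probability at most $e^{-k_0/8}\le\alpha/2$. This proves part 1.

**The family.** Draw independent fair bits $z_w$. Independently for each unordered pair of distinct sites $w,w'$ in one block, draw $(r_{ww'},r_{w'w})$ uniformly subject to

$$r_{ww'}\oplus r_{w'w}=z_wz_{w'}.$$

These bits define a law. Under it, $W$ is uniform, and $Y^a$ at site $w$ is the element of $[2^h]$ with leading digit $z_w\oplus a$ and other digits $r_{ww'}$. With $\hat p$ uniform on $[2^h]$, we have $D(\hat p)=h\log2\le\rho$.

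Let $\mathfrak F$ contain the laws in which at least one third of the $z_w$ are zero. For large $m$, these have prior probability at least $1-\epsilon/4$. Outcomes are deterministic given $(W,A)$, so $\Lambda=\Upsilon$ equals the fraction of zeros. Every check passes. With probability at least $1-\alpha$,

$$L\ge\Lambda-3\zeta\ge(1-\epsilon)\Lambda.$$

This proves part 2.

**The learner.** Use the unrestricted prior just described. Condition on the $N$ observations and the learner's seed. By Lemma 2,

$$V_P(\hat s)\le\Xi:=\frac1{mh}\sum_w\{f(w,\tilde Y^1(w))-f(w,\tilde Y^0(w))\}.$$

The blocks are independent under the posterior, and each contributes at most $1/m$ in absolute value. The posterior variance of $\Xi$ is thus at most $1/m$.

Call a site *seen* if it occurs in the data. For a seen $w''$ and an unseen $w$, the bit $r_{w''w}$ is uniform whatever the values of the $z$ bits, independently across pairs. The data therefore carry no information about $z_w$ at unseen sites. They also carry none about $r_{ww'}$ when both sites are unseen. For each unseen $w$, these bits remain jointly uniform.

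Call a digit at $w$ *exposed* if the site that labels it is seen. Suppose that the first exposed digit has position $i$. The preceding $i-1$ digits are then uniform under both arms. The posterior distribution functions of $Y^0(w)$ and $Y^1(w)$ thus differ by at most $2^{1-i}$. If no digit is exposed, they agree.

Since $f(w,\cdot)$ is nondecreasing with values in $[0,1]$, the posterior mean of the term for $w$ is at most

$$\sum_{i=1}^h2^{1-i}\,\mathbb I[\text{digit }i\text{ is exposed}].$$

Each digit is exposed with probability at most $N/(mh)$. Averaging over the data,

$$
\mathbb E\max\{\Xi,0\}\le\frac{2N}{mh}+\frac1{\sqrt m}. \tag{7}
$$

For $N\le cn^2\rho$ and $n\ge C$, Markov's inequality gives $\mathbb P(\Xi>\epsilon/3)\le\epsilon/4$. Conditioning on $\mathfrak F$ leaves this below $\epsilon$, and $\Lambda\ge1/3$ on $\mathfrak F$. Some member of $\mathfrak F$ therefore satisfies part 3. ∎

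### A.5 Proof of Corollary 2

Use Case 2 with a fixed, sufficiently large $n$ and with $\mathcal W=[m]\times\mathbb N$. Read the digits from the nonterminating binary expansion of $Y$, so that the leading digit indicates the tier. The region and its validity proof do not depend on $h$.

Given $N$, use the same laws on $[m]\times[h]$, and append independent fair digits after position $h$. The outcome is then absolutely continuous, and the appended digits carry no information about the law. The first two claims follow as before.

Averaging a certificate over the appended digits gives a certificate for the first $h$ digits with the same value. Lemma 2 and inequality (7) therefore apply. Taking $h$ sufficiently large in terms of $N$ proves the third claim. ∎
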